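# Search-Depth Scaling of pUCT with Undiscounted Mean Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

How deep does Monte Carlo Tree Search (MCTS) look with $n$ simulations? Cheng, Tsai, Hong and Kandemir proved that pUCT follows the optimal path to depth $\Theta(\sqrt n/c(n))$ for a constant or logarithmic exploration coefficient $c$, assuming uniform value gaps and uniformly convergent value estimates. We show that the convergence assumption cannot be removed. We study sequential search with mean backups and no discounting. In every finite deterministic single-agent problem with positive priors and at least two actions per nonterminal state, the depth is $O(\sqrt n/(c(n)\log n))$ for infinitely many $n$, whatever the evaluator. This order is sharp. On homogeneous single-agent trees with positive gaps, an exact evaluator and a prior that ranks the optimal action first, the depth is $\Theta(\sqrt n/(c(n)\log n))$, which is $\Theta(\sqrt n/\log^2 n)$ under the MuZero schedule. In the corresponding two-player games, the barrier holds whenever the players' priors put different mass on mistakes, while a family of symmetric games attains depth $\Theta(\sqrt n)$.

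## 1 Introduction

The pUCT rule drives the search in AlphaZero and MuZero [2, 3]. It decides how a simulation budget is divided between extending the best line and checking alternatives. Cheng et al. [1] recently quantified this division. The optimal path reaches depth $\Theta(\sqrt n)$ under a constant exploration coefficient and $\Theta(\sqrt n/\log n)$ under the MuZero schedule.

Their proofs assume that the value estimates converge to the true values uniformly over states [1, Remark 9]. Without discounting, this assumption conflicts with the conclusion. Take a single agent, an exact evaluator, an infinite optimal path, and mistakes that each cost at least $\Delta$. If the optimal path has reached depth $H$, only $H+1$ simulations have avoided every mistake. The mean return is therefore too low by at least $\Delta(1-(H+1)/n)$, which does not vanish when $H=\Theta(\sqrt n)$.

This observation alone does not determine the depth, since a bias shared by all actions would leave the search unchanged. We analyze the estimates that the search actually produces and find that the bias costs a factor of $\log n$:

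- No regular single-agent instance guarantees depth of order greater than $\sqrt n/(c(n)\log n)$ from every state of its optimal path (Theorem 1). For finite problems, the barrier applies to the root itself.
- Homogeneous single-agent instances with exact evaluation attain this order (Theorem 2). Their root value error diverges like $\log\log n$, and their smallest estimated gap shrinks like $1/\log n$.
- In homogeneous games, the two players' errors can cancel and restore the square-root law. Any difference between their prior masses on mistakes destroys it (Theorem 3).

The theorems of [1] are conditional, and our results show how far they extend beyond their hypothesis.

## 2 Background

### 2.1 Instances

An instance is a rooted tree of states with at most $B$ actions each. Action $a$ at $s$ has prior $P(s,a)$ and reward $r(s,a)$, and leads to the child $sa$. The sign $\sigma(s)$ is $+1$ if the mover maximizes and $-1$ otherwise. A *single-agent* instance has $\sigma\equiv1$.

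The value function $V$ vanishes at terminal states and satisfies the undiscounted Bellman equation. That is, with $Q(s,a)=r(s,a)+V(sa)$, the gaps

$$\Delta(s,a)=\sigma(s)\big(V(s)-Q(s,a)\big)$$

are nonnegative and vanish at a designated optimal action $a^*(s)$. The other actions are *mistakes*. The *optimal path* $s_0,s_1,\dots$ follows $a^*$ from the root.

### 2.2 pUCT with Mean Backups

A simulation descends until it reaches an unvisited or terminal state. Its return is the sum of the rewards collected plus an evaluation $v$ of that state. The first simulation evaluates the root.

**Definition 1 (pUCT).** Suppose that a nonterminal state $s$ has had $m\ge1$ visits, of which $n_a$ selected $a$, so that $\sum_a n_a=m-1$. The next visit selects

$$\arg\max_a\left(\sigma(s)\hat Q(s,a)+P(s,a)\frac{\beta(m)}{1+n_a}\right),\qquad \beta(m)=c(m-1)\sqrt{m-1}.$$

Here $\hat Q(s,a)$ is the mean return, from $s$ onward, of the simulations that selected $a$. An untried action has a preset estimate. Ties follow a fixed order of the actions.

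Throughout, $c$ is positive, nondecreasing and continuously differentiable, with $c'(m)/c(m)=O(1/(m\log m))$. This covers constants and the MuZero schedule, and it implies $c(m)\le(\log m)^{O(1)}$. Logarithms are natural unless marked.

Let $H_s(n)$ be the depth reached along the optimal path from $s$ by $n$ simulations rooted at $s$. Write

$$H(n)=H_{s_0}(n),\qquad w(n)=\frac{\sqrt n}{c(n)\log n}.$$

## 3 Related Work

The closest work is [1], from which we take the question and the method of counting visits lost between consecutive levels. Non-asymptotic convergence results such as [4] use a prescribed search depth, whereas the depth here grows with $n$.

Coquelin and Munos [5] and Orseau and Munos [6] construct deceptive chains on which UCT and its variants, including pUCT, need super-exponentially many simulations. We borrow their device of examining the selection inequalities along the simulation that first reaches a deep node. Nguyen and Ramanujan [7] prove that UCT can be pathological with a perfect evaluator when its exploration parameter is large relative to the budget. Our barrier needs neither deceptive evaluations nor a large coefficient. Our homogeneous trees are deterministic examples of prefix value trees [8].

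It is well known that averaging underestimates the value of best play, and this has motivated other backup rules [9–11]. Our Lemma 2 is a discrete counterpart of an identity implicit in the regularized policy of Grill et al. [12]. The continuous analogue of our main recursion resembles the pantograph equation [13], although we use no result about that equation. To our knowledge, the effect of averaging bias on the order of the search depth has not been determined before.

## 4 Characterization of the Asymptotic Depth

Section 4.1 gives the barrier, Section 4.2 shows that it is attained, and Section 4.3 treats games. All proofs are in Appendix A.

### 4.1 General Single-Agent Instances

**Assumption 1 (Regularity).** The optimal path is infinite, and there are constants $\Delta_{\max},E<\infty$ and $p_0>0$ with the following properties. All gaps are at most $\Delta_{\max}$. Evaluations and presets are within $E$ of $V$ and $Q$, respectively. Every nonterminal state has two actions of prior at least $p_0$.

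**Theorem 1 (Depth barrier).** *Consider a single-agent instance satisfying Assumption 1. Let $q=\inf_x\big(1-P(s_x,a^*(s_x))\big)$ and $h(n)=\min_x H_{s_x}(n)$. Then*

$$\liminf_{n\to\infty}\frac{h(n)}{w(n)}\le\frac{2\Delta_{\max}}{q\log 2}.$$

**Corollary 1.1.** *Suppose also that the instance unrolls a finite state graph, with all data of the instance and search rule determined by the graph state. Then the same bound holds with $H$ in place of $h$.*

**Remark 1.** The constants in the proofs of [1] do not depend on the starting state, so those proofs would give $h(n)=\Theta(\sqrt n/c(n))$. Theorem 1 excludes this on every instance that it covers.

**Example 1 (Cliff).** The depth can be much smaller than the barrier. Take one state with two actions of positive prior. One repeats the state with reward $0$, and the other ends the episode with reward $-\Delta<0$. With exact evaluations and presets, $H(n)=O(\log n)$.

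### 4.2 Homogeneous Instances

**Assumption 2 (Homogeneity).** There are no terminal states, and evaluations and presets are exact. Either there is a single agent or two players alternate. All states with the same mover have the same actions, priors, gaps and tie order. There are at least two actions, all priors are positive, every mistake has a positive gap, and the optimal action has a largest prior.

Any such priors and gaps are realized by $r=-\sigma\Delta$ and $V\equiv0$. These instances satisfy Assumption 1 and the gap and prior conditions of [1].

**Theorem 2 (Sharp depth).** *Consider a single-agent instance satisfying Assumption 2. Let $q$ be the total prior of the mistakes and $\Delta_{\min}$ their smallest gap. As $n\to\infty$:*

1. *$H(n)=\Theta(w(n))$, and $H(n)$ is also the height of the search tree.*
2. *The mean return at the root is $V(s_0)-\Delta_{\min}\log_2\log n+O(1)$.*
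3. *The mistakes at the root receive $\Theta(c(n)\sqrt n\log n)$ visits in total, and $\hat Q(s_0,a^*)-\max_{a\ne a^*}\hat Q(s_0,a)=\Theta(1/\log n)$.*
4. *$\limsup_n H(n)/w(n)\ge 2\Delta_{\min}/(q\log2)$.*

**Example 2 (MuZero).** The depth in Theorem 2 is $\Theta(\sqrt n/\log n)$ for every constant $c>0$ and $\Theta(\sqrt n/\log^2n)$ for the MuZero schedule.

**Remark 2.** Informally, a mistake leads from a state with $m$ visits to one with about $\sqrt m$, so a typical simulation makes about $\log_2\log n$ mistakes. Simulations through the optimal child thus contain one more later mistake than those through its closest rival. This cancels the true gap to leading order, and the depth is governed by what remains of it.

**Remark 3.** Truncating the instance with $V\equiv0$ at any depth greater than $H(n)$ does not change the first $n$ simulations. Theorem 2 therefore also describes finite-horizon searches before they reach the horizon.

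### 4.3 Two-Player Games

**Theorem 3 (Games).** *Consider a two-player instance satisfying Assumption 2. Let $q_0$ and $q_1$ be the total priors of the two players' mistakes.*

1. *If $q_0\ne q_1$, then $\liminf_n H(n)/w(n)<\infty$.*
2. *Suppose that $c$ is constant and that both players have two actions, the same mistake prior $q$, the same gap $\Delta\ge16cq$, and the same tie order. Then $H(n)=\Theta(\sqrt n)$.*

**Remark 4.** The square-root law thus occurs in undiscounted games, but it is unstable. Lowering one player's mistake prior by an arbitrarily small amount moves a game from Part 2 to Part 1.

## 5 Concluding Remarks

For regular single-agent instances with undiscounted mean backups, $\sqrt n/(c(n)\log n)$ is the best depth order that pUCT can guarantee along the optimal path, and homogeneous instances attain it. Our analysis does not cover discounting, value normalization or multiple threads. Theorem 1 and Theorem 3(1) bound the depth only along a subsequence of budgets. It remains open whether unbalanced games have a matching lower bound, and whether $H(n)/w(n)$ converges in Theorem 2.

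## A Proof

Constants may depend on the instance and the schedule, but not on states or visit counts. Asymptotic estimates concern sufficiently large counts, and $\tilde O$ hides a fixed power of the logarithm of the count. Comparison with an integral gives, for any increasing sequence $(t_l)$,

$$\sum_{l>k}\tilde O\big((t_l-t_{l-1})\,t_l^{-3/2}\big)=\tilde O(t_k^{-1/2}).\tag{1}$$

The subtree at $s$ after $m$ visits is the tree built by $m$ simulations rooted at $s$. The *loss* of a simulation at $s$ is $V(s)$ minus its return from $s$. It equals the sum of $\sigma\Delta$ along the simulation's path, plus $V-v$ at its last state. Let $f_s(m)$ be the mean loss of the first $m$ simulations at $s$, and let $f_{sa}(0)$ be $Q(s,a)$ minus the preset. Put

$$M(n)=1+\Delta_{\max}+\sup_{s,\;m\le n}|f_s(m)|.$$

This is finite, since the $m$-th simulation traverses fewer than $m$ edges.

At a given state, the subscript $*$ denotes the optimal action. Put $y_a=\Delta_a+\sigma f_{sa}(n_a)$, so that $|y_a|\le M(m)$. Then pUCT minimizes

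$$y_a-\frac{P_a\beta(m)}{1+n_a},\tag{2}$$

and the backup rule is

$$mf_s(m)=f_s(1)+\sigma\sum_a n_ay_a.\tag{3}$$

In particular,

$$\sigma m\big(f_s(m)-f_{sa^*}(n_*)\big)=\sum_{e\ne a^*}n_e(y_e-y_*)+O(M(m)).\tag{4}$$

Three preparatory lemmas serve all the theorems. The first two require only Assumption 1.

**Lemma 1.** *A simulation entering a state with $n\ge1$ earlier visits descends $O(\sqrt n\,M(n))$ further edges.*

*Proof.* Consider an edge $a$ of its path whose endpoints have $m$ and $m'$ earlier visits. Choose $e\ne a$ with $P_e\ge p_0$. Since $1+n_e\le m-m'$, (2) gives

$$\frac{p_0\beta(m)}{m-m'}\le2M(n)+\frac{\beta(m)}{1+m'}.$$

If $m'>m/2$, the last term is bounded, so $m-m'=\Omega(\sqrt m/M(n))$. The same holds trivially if $m'\le m/2$. Hence every edge has $\sqrt m-\sqrt{m'}=\Omega(1/M(n))$. ∎

**Lemma 2.** *If a state with $m$ visits is about to select $a^*$, then*

$$\sigma\big(f_s(m)-f_{sa^*}(n_*)\big)\ge(1-P_*)\frac{\beta(m)}m-O\left(\frac{M(m)}m+\frac{\beta(m)(m-n_*)}{m(1+n_*)}\right).$$

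*Proof.* For each mistake $e$, (2) gives

$$(1+n_e)(y_e-y_*)\ge P_e\beta(m)-\beta(m)\frac{1+n_e}{1+n_*}.$$

Use $1+n_e\le m-n_*$ and $|y_e-y_*|\le2M(m)$, sum over $e$, and apply (4). ∎

The main term in Lemma 2 does not involve the gaps. Each level contributes to the bias according to its prior mass on mistakes.

**Lemma 3.** *Fix $A>0$ and $y_0\ge2$. Let $X\subseteq\{1,\dots,n\}$ and $J(y)=|X\cap[1,y]|$. If $J(y)\ge Aw(y)$ on $[y_0,n]$, then*

$$\sum_{m\in X}\frac{\beta(m)}m\ge\left(\frac A2+o(1)\right)\log\log n.$$

*The statement also holds with both inequalities reversed.*

*Proof.* With $k(y)=\beta(y)/y$, the sum is $J(n)k(n)-\int_1^nJ(y)k'(y)\,dy$. We have $w(n)k(n)=o(1)$ and $-w(y)k'(y)=(\tfrac12+o(1))/(y\log y)$. Any bounded range of $y$ contributes $O(1)$. ∎

### A.1 General Single-Agent Instances

Subtracting $E$ from all evaluations and presets changes no selection. In proving Theorem 1, we may therefore assume that all losses and all $f_{sa}(0)$ are nonnegative.

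**Lemma 4.** *In the setting of Theorem 1, $M(n)\le(\Delta_{\max}+o(1))\log_2\log n$.*

*Proof.* Let a nonterminal state $s$ have $m$ visits. Fix any action $e$ and put $\mu=\Delta_e+\max_{j\le n_e}f_{se}(j)$. Apply (2) at the last selection of each tried action $a$. It shows that the first $n_a-1$ simulations through $a$ have total loss at most $(n_a-1)\mu+P_a\beta(m)$. At most $B+1$ simulations remain, and each has loss $O(\sqrt m\,M(m))$ by Lemma 1. Thus

$$f_s(m)\le\Delta_e+\max_{j\le n_e}f_{se}(j)+O\left(\frac{c(m)+M(m)}{\sqrt m}\right).\tag{5}$$

Fix $\theta\in(1/2,1)$ and put $k=n^\theta$. Starting from any pair $(s,m)$ with $m\le n$, proceed as follows.

- If $m\le k$ or $s$ is terminal, stop.
- Otherwise, if some action has count at most $k$, apply (5) with that action and stop.
- Otherwise, apply (5) with $e=a^*$ and continue from $sa^*$ with the maximizing count $j$. In this case $j\le m-k$.

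At most one nonzero gap is added. The counts at which (5) is used lie in $(k,n]$ and are at least $k$ apart, so their inverse square roots sum to at most $2\sqrt n/k$. Consequently, for some $\zeta>0$ and all large $n$,

$$(1-n^{-\zeta})M(n)\le M(n^\theta)+\Delta_{\max}.$$

Iterate until the argument falls below a large constant $n_0$. This takes $\log\log n/\log(1/\theta)+O(1)$ steps. The accumulated factor is at most $\prod_{i\ge0}(1-n_0^{-\zeta\theta^{-i}})^{-1}$, which tends to $1$ as $n_0\to\infty$. Hence $\limsup M(n)/\log\log n\le\Delta_{\max}/\log(1/\theta)$. Let $\theta\downarrow1/2$. ∎

**Proof of Theorem 1.** Suppose that $h(n)\ge Aw(n)$ for all large $n$, where $A>0$. Then there are arbitrarily large $n$ for which simulation $n+1$ extends the optimal path. Fix one, write $H=H(n)$, and let $m_x$ be the visit count of $s_x$ just before that simulation. For $x\le H$,

$$H_{s_x}(m_x)=H-x.$$

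If $m_x$ is large, then $x<H$, and Lemma 1 gives

$$Aw(m_x)-1\le H-x-1=O\big(\sqrt{m_{x+1}}\,M(m_x)\big).$$

By Lemma 4, $m_{x+1}\ge m_x/(\log m_x)^{O(1)}$. Each $s_x$ is about to select its optimal action. For any fixed $\eta\in(0,q)$, Lemma 2 therefore gives

$$f_{s_x}(m_x)-f_{s_{x+1}}(m_{x+1})\ge(q-\eta)\frac{\beta(m_x)}{m_x}-\tilde O\big((m_x-m_{x+1})m_x^{-3/2}\big)$$

whenever $m_x$ exceeds a constant. The errors sum to $O(1)$ by (1). The counts strictly decrease, so only boundedly many lie below that constant. Telescoping yields

$$(q-\eta)\sum_{x\le H}\frac{\beta(m_x)}{m_x}\le M(n)+O(1).\tag{6}$$

Now take $X=\{m_0,\dots,m_H\}$ in Lemma 3. For large $y<n$, let $x$ be the last index with $m_x>y$. Since $w$ is eventually increasing,

$$J(y)=H-x\ge Aw(m_x)\ge Aw(y).$$

Also $J(n)=H+1\ge Aw(n)$. Combining (6) with Lemmas 3 and 4 gives $(q-\eta)A/2\le\Delta_{\max}/\log2$. Let $\eta\downarrow0$. ∎

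**Proof of Corollary 1.1.** If the graph has $K$ states, the minimum defining $h(n)$ is attained at some $x<K$. The state $s_x$ receives at most $n$ visits, so $H(n)\le x+H_{s_x}(n)\le K+h(n)$. ∎

**Proof for Example 1.** Here $M=O(1)$. Consider a simulation that extends the optimal path, and a state on it with $m$ visits and optimal count $m'\ge1$. All but $H(m')+1$ of the simulations through the optimal child have loss $\Delta$. By Lemma 1,

$$y_e-y_*=\Delta\frac{H(m')+1}{m'}=O(m'^{-1/2}).$$

Then (2) gives $P_e\beta(m)/(m-m')=O(\beta(m)/m')$, so $m\ge(1+\Omega(1))m'$. The counts thus decrease geometrically along the path. ∎

### A.2 Homogeneous Instances

**Lemma 5.** *Under Assumption 2, consider a state $s$ with $m$ visits and a mistake $e$.*

*(a) $n_e\le n_*$, and hence $n_*\ge(m-1)/B$.*

*(b) The $m$-th simulation at $s$ makes at most $\log_2m$ mistakes. Hence $M(m)=O(\log m)$, and $|f_s(m)-f_s(j)|=O((m-j)\log m/m)$ for $1\le j\le m$.*

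*(c) $n_e=\Omega(\sqrt m/\log m)$.*

*(d) If $e$ was last selected when $s$ had $m_e$ visits and optimal count $j$, then $n_e\le j$ and*

$$n_ey_e\le n_e\,\sigma f_{sa^*}(j)+P_e\beta(m_e)+O(\log m).$$

*Proof.* (a) When $n_e=n_*$, the two children have equal mean losses. Then $y_e>y_*$ and $P_e\le P_*$, so $e$ is not selected.

(b) By (a), the visit count at least halves across a mistake. Each of the first $m$ losses is therefore $O(\log m)$ in absolute value, which gives both consequences.

(c) At the last selection of $a^*$, the state had at least $n_*$ visits, and the bonus of $a^*$ was at most $\beta(m)/n_*=o(1)$. By (2), $P_e\beta(n_*)/(1+n_e)\le2M(m)+o(1)$.

(d) The first claim follows from (a). For the second, apply (2) at that selection, multiply by $n_e-1$, and bound the last simulation using (b). ∎

**Proof of Theorem 2.** All states share one loss function $f\ge0$. After $m$ visits, let $\alpha(m)$ be the optimal count and $b_e(m)$ the count of mistake $e$. Put

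$$D(m)=m-\alpha(m)=1+\sum_eb_e(m).$$

The functions $\alpha$, $b_e$ and $D$ are nondecreasing. Our goal is $D(m)=\Theta(\beta(m)\log m)$.

Let $T(j)$ be the largest $m$ with $\alpha(m)=j$, so that a state with $T(j)$ visits is about to select $a^*$. Define $t_0=0$ and $t_{k+1}=T(t_k)$, and let $I_k$ be the set of integers in $(t_{k-1},t_k]$. For $k\ge1$,

$$\alpha(I_{k+1})=I_k,\qquad T(I_k)\subseteq I_{k+1},\qquad t_k-t_{k-1}=D(t_k),\qquad t_k\le Bt_{k-1}+1.$$

Moreover, $H=k-1$ on $I_k$.

**Step 1: an increasing envelope for the loss.** We do not know that $f$ is monotone, so we work with $U_k=\max_{I_k}f$. Put

$$\gamma_k=q\beta(t_k)/t_k,\qquad \eta_k=D(t_k)\,t_k^{-3/2}.$$

On $[t_{k-1},t_k]$ we have $q\beta(x)/x=\gamma_k+\tilde O(\eta_k)$. Lemma 5(c) gives $1/t_k=\tilde O(\eta_k)$. Apply Lemma 2 at $T(j)$, where $j$ maximizes $f$ on $I_{k-1}$, to obtain

$$U_k\ge U_{k-1}+\gamma_k-\tilde O(\eta_k).\tag{7}$$

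By (1), it follows that $f(j)\le U_{k-1}+\tilde O(j^{-1/2})$ for $j\le t_{k-1}$.

For the reverse inequality, let $m\in I_k$. Take $j$ and $m_e$ from Lemma 5(d), so that $b_e\le j\le t_{k-1}$ and $m_e\le Bj+1$. For some constant $K\ge0$,

$$b_ey_e\le b_eU_{k-1}+P_e\beta(m_e)+b_ej^{-1/2}\log^Km+O(\log m).$$

If $j\le m/\log^{2K+2}m$, the two middle terms are both $o(\beta(m))$. Otherwise their sum is at most $P_e\beta(m)+\tilde O(b_e/\sqrt m)$. The latter bound therefore holds in both cases. Substituting into (3) and using $f(\alpha(m))\le U_{k-1}$ gives

$$U_k\le U_{k-1}+\gamma_k+\tilde O(\eta_k).\tag{8}$$

Define a continuous increasing function $\Phi$ on $[1,\infty)$, up to an additive constant, by

$$\Phi'(x)=\frac{q\beta(x)}{xD(t_k)}\qquad(t_{k-1}<x<t_k).\tag{9}$$

Its increment over this interval is also $\gamma_k+\tilde O(\eta_k)$. By (1), (7) and (8), $U_k-\Phi(t_k)$ converges, and we choose the constant so that the limit is zero. Since $\Phi$ varies by $\tilde O(t_k^{-1/2})$ over three consecutive intervals,

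$$U_k=\Phi(x)+\tilde O(x^{-1/2})\qquad(t_{k-1}\le x\le t_{k+2}).\tag{10}$$

In particular, $f(m)\le\Phi(m)+\tilde O(m^{-1/2})$.

**Step 2: visit counts and effective gaps.** Write $L=\log m$ and $b=b_e(m)$, and define

$$g_e(m)=\Delta_e+\Phi(b)-\Phi(m).$$

For an integer $x$, put $x^-=\alpha(\alpha(x))$. Then $x^-=\Omega(x)$ and $x-x^-\le2D(x)$. If $x\in I_l$, all of $I_{l-1}$ lies strictly between $x^-$ and $x$.

Let $b\in I_l$, and let $j$ maximize $f$ on $I_{l-1}$. At some earlier time, $e$ was selected with count $j$, while the optimal count was some $i\in(j,m]$. By (2), $\Delta_e+f(j)-f(i)\le P_e\beta(m)/b^-$. Hence (10) gives

$$g_e(m)\le P_e\beta(m)/b^-+\tilde O(b^{-1/2}).$$

Next, let $m\in I_k$, and let $j$ maximize $f$ on $I_{k-2}$. The optimal action is selected at count $T(j)\in I_{k-1}$. With $b'=b_e(T(j))\le b$, (2) and (10) give

$$g_e(m)\ge P_e\beta(m^-)/(1+b')-\tilde O(b'^{-1/2}).$$

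For fixed $K$, the arithmetic–geometric mean inequality gives

$$L^Kx^{-1/2}\le L^{-2}\sqrt m/x+L^{2K+2}/\sqrt m.$$

Apply this with $x=b$ and $x=b'$, and then use $b'\le b$. We obtain

$$(1-O(L^{-2}))\frac{P_e\beta(m^-)}{b}-\tilde O(m^{-1/2})\le g_e(m)\le(1+O(L^{-2}))\frac{P_e\beta(m)}{b^-}+\tilde O(m^{-1/2}).\tag{11}$$

**Step 3: mistakes receive a polynomially small share of the visits.** Put $G(m)=g_e(m)+m^{-1/3}$. By (11),

$$G(m)=\Theta\big(\beta(m)/b+m^{-1/3}\big).$$

By (9), $\Phi(m)-\Phi(m-1)=O(\beta(m)/(mb))=O(G(m)/m)$. Since $\Phi(b_e(\cdot))$ is nondecreasing, $G(m-1)\le(1+C/m)G(m)$ for a constant $C>0$. Thus $G(j)\le(m/j)^CG(m)$ for all large $j\le m$. Summing the increments of $\Phi$ from $b$ to $m$ gives

$$\Delta_e=g_e(m)+\Phi(m)-\Phi(b)=O\big(G(m)(m/b)^C\big)=O\big(m^{-1/3}(m/b)^{C+1}\big).$$

Because $\Delta_e>0$, there is $\delta\in(0,1)$ such that $D(m)\le m^{1-\delta}$ for large $m$.

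It follows that $x^-/x=1-O(x^{-\delta})$ and $\beta(m)/b=\Omega(m^{\delta-1/2})$. With Lemma 5(c), (11) now becomes

$$g_e(m)=(1+O(L^{-2}))\frac{P_e\beta(m)}{b_e(m)}.\tag{12}$$

Define

$$S(m)=\sum_e\frac{P_e}{g_e(m)}=(1+O(L^{-2}))\frac{D(m)}{\beta(m)}.$$

Given (12), the argument used for $G$ applies to $g_e$ itself and gives $g_e(j)\le(m/j)^Cg_e(m)$, with a possibly larger $C$. Combine this with (12) and the monotonicity of $b_e$. On any range $[j,m]$ with $\log(m/j)=O(1/L)$, each of $b_e$, $g_e$, $D$ and $S$ then varies by a factor $1+O(1/L)$. Since $t_k/t_{k-1}=1+O(t_k^{-\delta})$, (9) yields, for such $j$ and $m$,

$$\Phi(m)-\Phi(j)=(1+O(1/L))\frac q{S(m)}\log\frac mj.\tag{13}$$

**Step 4: a maximum principle.** We show that $S(m)=\Theta(L)$. Put $j=\lfloor m\exp(-1/L)\rfloor$ and

$$z_e=\log\frac{g_e(j)}{g_e(m)},\qquad \pi_e=\frac{P_e}{g_e(m)S(m)},\qquad \lambda_e=\frac{P_e}{q\pi_e},\qquad \rho_e=\frac{S(m)}{S(b_e(m))}.$$

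Then $z_e=O(1/L)$, $\sum_e\pi_e=1$ and $\lambda_e\ge P_e$. By (12) and the condition on $c$,

$$\log\frac{b_e(m)}{b_e(j)}=\frac1{2L}+z_e+O(L^{-2}).$$

The definition of $g_e$ gives

$$g_e(j)-g_e(m)=\big[\Phi(m)-\Phi(j)\big]-\big[\Phi(b_e(m))-\Phi(b_e(j))\big].$$

Equation (13) applies to both brackets, because $\log b_e(m)=\Theta(L)$. Multiplying by $S(m)/q$, we get

$$\lambda_e\big(z_e+O(L^{-2})\big)=\frac1L+O(L^{-2})-\rho_e\left(\frac1{2L}+z_e+O(L^{-2})\right).$$

Solve for $z_e$ and use $S(j)/S(m)=\sum_e\pi_e\exp(-z_e)$. This gives

$$L\log\frac{S(m)}{S(j)}=R+O(1/L),\qquad R=\sum_e\pi_e\frac{1-\rho_e/2}{\lambda_e+\rho_e}.\tag{14}$$

Some mistake has $\pi_e\ge P_e/q$, and hence $\lambda_e\le1$. Put $\kappa=\min_eP_e/8$. Keeping only that mistake's term shows that, for $0<\xi\le1$,

$$\min_e\rho_e\ge2+\xi\ \Rightarrow\ R\le-\kappa\xi,\qquad \max_e\rho_e\le2-\xi\ \Rightarrow\ R\ge\kappa\xi.\tag{15}$$

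Let $\ell$ be eventually positive and increasing, and suppose that $S(m)/\ell(\log m)$ is unbounded. Then this ratio has arbitrarily late record maxima, counted from a fixed large starting point. At such an $m$, we have $S(m)\ge S(j)$, so $R\ge-O(1/L)$. We also have $\rho_e\ge\ell(L)/\ell(\log b_e(m))$ for every $e$. We apply this twice.

First take $\ell(L)=L^K$ with $(1-\delta)^{-K}\ge3$. Then every $\rho_e\ge3$, contradicting (15). Thus $S(m)=O(L^K)$. Together with Lemma 5(c), this gives

$$\log b_e(m)=L/2+O(\log L).\tag{16}$$

Now take $\ell(L)=L-\sqrt L$. By (16), every $\rho_e\ge2+(2\sqrt2-2+o(1))L^{-1/2}$. Then $R\le-\Omega(L^{-1/2})$, again a contradiction. Hence $S(m)=O(L)$.

For the lower bound, take $\ell(L)=L+\sqrt L$ and suppose that $\liminf S(m)/\ell(\log m)=0$. The ratio then has arbitrarily late record minima. At each of them, the left side of (14) is at most $L\log(\ell(L)/\ell(\log j))=O(1/L)$. On the other hand,

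$$\rho_e\le\frac{\ell(L)}{\ell(\log b_e(m))}=2-(2\sqrt2-2+o(1))L^{-1/2}$$

for every $e$, so $R\ge\Omega(L^{-1/2})$ by (15). This contradiction proves $S(m)=\Theta(L)$.

**Step 5: conclusions.** We now have $D(m)=\Theta(\beta(m)\log m)$. Each $I_k$ has $D(t_k)$ elements and accounts for one level, so

$$H(n)=\Theta\left(\sum_{m=2}^n\frac1{\beta(m)\log m}\right)=\Theta(w(n)).$$

By Lemma 5(a) and induction, no branch is deeper than the optimal path. This proves Part 1.

Lemma 5(b) and (10) now give $f(m)=\Phi(m)+\tilde O(m^{-1/2})$. The estimated gap of $e$ is therefore $g_e(m)+\tilde O(m^{-1/4})$. Since $\min_eg_e(m)=\Theta(1/S(m))=\Theta(1/L)$, Part 3 follows.

By (9), $x\Phi'(x)=O(1/\log x)$, so (16) gives $\Phi(b_e(m))=\Phi(\sqrt m)+O(\log L/L)$. Taking the minimum over $e$ in the definition of $g_e$ yields

$$\Phi(m)-\Phi(\sqrt m)=\Delta_{\min}+O(\log L/L).$$

This extends to real $m$, and the errors have bounded sum under repeated square roots. Hence $\Phi(m)=\Delta_{\min}\log_2\log m+O(1)$, which proves Part 2.

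Finally, $\Phi(t_k)=\sum_{i\le k}\gamma_i+O(1)$, and at most $H(m)+1$ of $t_1,t_2,\dots$ lie in $[1,m]$. If $\limsup H/w<A$, Lemma 3 gives $\Delta_{\min}/\log2\le qA/2$. This proves Part 4. ∎

### A.3 Two-Player Games

Use subscripts $0$ and $1$ for states where the maximizer and the minimizer move, respectively. Define $f_i$, $H_i$ and $D_i$ as before.

**Proof of Theorem 3(1).** Since $H_i(n)\le1+H_{1-i}(n)$, the mover at the root is irrelevant. Negating all rewards and exchanging the players if necessary, assume that $q_0>q_1$ and that the root maximizes. Suppose for a contradiction that $H_0(n)/w(n)\to\infty$.

*Few visits are lost per level.* Lemmas 1 and 5(b) give $H_i(m)=O(\sqrt m\log m)$. For a large constant $K$, the budget $n=\lceil m\log^Km\rceil$ therefore satisfies $H_0(n)\ge\max_iH_i(m)+\sqrt m$. In that search, at least $\sqrt m$ initial states of the optimal path have more than $m$ visits. The count drops by at least $D_i(m)$ after each such state of type $i$. Hence

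$$D_i(m)=O(n/\sqrt m)=\tilde O(\sqrt m).\tag{17}$$

Now let $t_k$ and $u_k$ be the visit counts of $s_0$ and $s_1$ just before $s_{2k}$ is first visited. At that moment, $s_2$ has $t_{k-1}$ visits, and both $s_0$ and $s_1$ are about to select their optimal actions. Thus $t_k-t_{k-1}=D_0(t_k)+D_1(u_k)$. Put $\phi_k=f_0(t_k)$. By (4), (17) and Lemma 5(b),

$$f_i(m)=\phi_k+\tilde O(m^{-1/2})\qquad(t_{k-1}\le m\le t_k,\ i\in\{0,1\}).\tag{18}$$

*The loss grows slowly.* For a mistake $e$ at the root, (2) gives $f_1(u_k)\le\Delta_e+f_1(n_e)+o(1)$, where $n_e=\tilde O(\sqrt{t_k})$. With (18), this implies

$$\max_{m\le n}f_1(m)\le\max_{m\le n^{2/3}}f_1(m)+O(1).$$

Hence $\phi_k\le O(\log\log t_k)$.

Put $\Psi_k=\sum_{l=1}^k\beta(t_l)/t_l$. Our supposition and Lemma 3 give $\Psi_k/\log\log t_k\to\infty$. Fix $0<\kappa<(q_0-q_1)/(3B+1)$. Then $\phi_k-\kappa\Psi_k\to-\infty$, so there are arbitrarily large $k$ with

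$$\phi_k-\phi_i\le\kappa(\Psi_k-\Psi_i)\qquad\text{for all }i\le k.\tag{19}$$

Fix such a $k$, and write $t=t_k$ and $u=u_k$.

*The minimizer cannot cancel the maximizer's loss.* At the root, Lemma 2 gives

$$\phi_k-f_1(u)\ge(q_0-o(1))\beta(t)/t.\tag{20}$$

At $s_1$ we have $y_*=-\phi_{k-1}$. For a mistake $e$ there, take $j$ from Lemma 5(d), and choose $i<k$ with $t_{i-1}<j\le t_i$. Since $n_e\le j$, Lemma 5(d) and (17)–(19) give

$$n_e(y_e-y_*)\le P_e\beta(t)+\kappa n_e(\Psi_k-\Psi_i)+\tilde O(t^{1/4}).$$

For $i<l\le k$, the optimal selection at count $u_l$ takes place at optimal count $t_{l-1}\ge j$. It therefore follows the last selection of $e$, so $t_l-t_{l-1}\ge D_1(u_l)\ge n_e$. Consequently,

$$n_e(\Psi_k-\Psi_i)\le c(t)\sum_{l\le k}\frac{t_l-t_{l-1}}{\sqrt{t_l}}\le2c(t)\sqrt t\le3\beta(t).$$

Sum over $e$, and use (4) with $\sigma=-1$ and $u\sim t$, to obtain

$$\phi_{k-1}-f_1(u)\le(q_1+3B\kappa+o(1))\beta(t)/t.$$

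Subtracting this from (20) gives

$$\phi_k-\phi_{k-1}\ge(q_0-q_1-3B\kappa-o(1))\beta(t)/t.$$

By the choice of $\kappa$, this contradicts (19) with $i=k-1$. ∎

**Proof of Theorem 3(2).** By symmetry, $f_1=-f_0$, and the players share the count functions $\alpha$ and $b$. Put $F(m)=mf_0(m)$ and $W(j)=\Delta j-F(j)$. Equation (3) becomes $F(m)=W(b(m))-F(\alpha(m))$. Iterating gives

$$F(m)=\sum_{x\ge0}(-1)^xW(b_x),$$

where $b(m)=b_0\ge b_1\ge\cdots$ are the mistake counts along the optimal path, which are eventually zero. Lemma 5(b) gives $|W(j)-W(j-1)|\le\Delta(1+\log_2j)$. Pairing consecutive terms therefore yields

$$|F(m)|\le\Delta\,b(m)(1+\log_2m).\tag{21}$$

We prove by induction that $b(m)\le\sqrt m/8$ and $|f_0(m)|\le\Delta/4$. Both hold for $m\le1$. If they hold below $m$, then every selection among the first $m$ visits had $y_e-y_*\ge\Delta/2$. Applying (2) at the last selection of the mistake, if there is one, gives

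$$b(m)\le2cq\sqrt m/\Delta\le\sqrt m/8.$$

Since $1+\log_2m\le2\sqrt m$, (21) gives $|f_0(m)|\le\Delta/4$, completing the induction.

Each level of the optimal path thus loses at most $1+\sqrt n/8$ visits, so $H(n)=\Omega(\sqrt n)$. Since $M=O(1)$, Lemma 1 gives $H(n)=O(\sqrt n)$. ∎
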